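# Probabilistic Invariant Sets as Safety Filters: The Worst-Case Loss Is of Order $n\log n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a probabilistic invariant set, certified at level $p$ by the condition of Griffioen et al., keeps its guarantee when used as a one-step safety filter around an arbitrary causal controller. For time-invariant backup dynamics with $n$ states and spectral radius at most one, and noise with zero conditional mean and bounded conditional covariance, the violation probability at each time is at most $(44+14\log n)\,n(1-p)$. A fully actuated example with non-Gaussian i.i.d. noise shows that the factor $n\log n$ has the optimal order. For contractive ellipsoids the factor drops to $\pi^2/6$, and if the noise is also conditionally Gaussian, a slightly enlarged chi-squared radius suffices. This yields a semidefinite program for designing filters for Markov Gaussian process state space models.

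## I. Introduction

Gaussian process state space models (GPSSMs) describe partly unknown dynamics by a learned mean and a state-dependent uncertainty. Since this uncertainty is unbounded, safety is often expressed through probabilistic invariant sets [2], [3], which contain the state at each time with probability at least $p$. Griffioen, Zhong, Arcak, Zamani, and Caccamo [1] show that a set has this property if it is robustly invariant against the noise covariance ellipsoid of squared radius $n/(1-p)$. They design such a set together with a linear feedback.

That guarantee assumes that the feedback is always applied. The flight experiment in [1], however, uses the set as a *safety filter*: a primary controller flies the vehicle, and the feedback only intervenes as a backup. Under bounded disturbances this distinction is immaterial. In the probabilistic setting, the primary controller can return the state to the boundary repeatedly, and every return is a new chance to leave the set. One might therefore expect the risk to grow with the time constant of the backup loop.

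Related work deals with such resets in other ways. Hewing and Zeilinger [4], and later [5], show that resets are harmless for i.i.d. central convex unimodal noise, when constraints are tightened by a symmetric convex set covering the error accumulated without resets. The filter in [6] maintains an internal nominal state that is never reset. The guarantees in [7] are conditioned on a reset time, and [8] covers a whole run by a union bound with shrinking risk levels. These results do not cover a memoryless filter that leaves room for only one step of noise.

This paper determines the order of the worst-case loss for such a filter, under conditional mean and covariance assumptions. For time-invariant backup dynamics with spectral radius at most one, the loss is $O(n\log n)$, whatever the time constants and the shape of the set. A fully actuated system with non-Gaussian noise attains this order. For time-varying dynamics there is no guarantee at all. For contractive ellipsoids, the best dimension-independent factor is $\pi^2/6$. As in [1], all guarantees concern each time separately.

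Section II describes the model and the filter. Section III proves the bounds. Section IV derives a design procedure, Section V applies the results to the quadrotor of [1], and Section VI concludes.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\oplus$ for the Minkowski sum, $\dagger$ for the pseudoinverse, and $t_+=\max(t,0)$. For $P\succeq0$, let $\mathcal E(0,P)=\{P^{1/2}s:|s|\le1\}$. The gauge of a symmetric convex set $C$ is $\|x\|_C=\inf\{t>0:x\in tC\}$. The $q$-quantile of the chi-squared law with $n$ degrees of freedom is $\chi^2_n(q)$. Logarithms are natural.

## II. Gaussian Process State Space Models and Safety Filters

### A. System Model

The posterior model of [1] is
$$x_{k+1}=\mu(x_k,u_k)+v_k,\qquad \mu(x,u)=Ax+Bu+\hat\mu(x,u),\tag{1}$$
where $|\hat\mu|^2\le\phi$ by [1, Lemma 1]. Given the past, $v_k$ is a centered Gaussian vector with covariance at most $\bar K+Q$. Here $\bar K$ is the diagonal matrix of prior variances and $Q$ is the process noise covariance.

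We condition on the whole past because the primary controller may have memory. This is the Markov reading of a GPSSM, in which the residual is redrawn at each step. It differs from drawing one function for the whole trajectory [9], which we do not treat.

### B. Safety Filter

More generally, let $z_k\in\mathbb R^n$ and $c_k$ be adapted to a filtration $(\mathcal F_k)$, with
$$z_{k+1}=c_k+v_k,\qquad \mathbb E[v_k|\mathcal F_k]=0,\qquad \mathrm{Cov}[v_k|\mathcal F_k]\preceq\Sigma,\tag{2}$$
where $\Sigma\succeq0$. For $r>0$ put $V\triangleq\mathcal E(0,r^2\Sigma)$. Let $D$ be nonempty, and let the closed set $Z$ satisfy
$$\mathcal AZ\oplus D\oplus V\subseteq Z.\tag{3}$$
With $r^2=n/(1-p)$, this is the time-invariant case of the condition in [1, Theorem 1].

**Definition 1.** A solution of (2) is a *filtered trajectory* if $z_0\in Z$ and, at every time $k$,
$$\text{(a)}\ \ c_k\oplus V\subseteq Z\qquad\text{or}\qquad\text{(b)}\ \ c_k\in\mathcal Az_k\oplus D.$$
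A time at which (a) holds is a *reset*.

By (3), time $0$ is always a reset. For the GPSSM, take $\mathcal A=A+BL$, $D=\mathcal E(0,\phi I)$, and $\Sigma=\bar K+Q$. If $U$ is the input constraint set and $\tilde u_k$ is any causal proposal, then
$$u_k=\begin{cases}\tilde u_k&\text{if }\tilde u_k\in U\text{ and }\mu(x_k,\tilde u_k)\oplus V\subseteq Z,\\ Lx_k&\text{otherwise}\end{cases}\tag{4}$$
produces a filtered trajectory from every $x_0\in Z$.

The switching test is not specified in [1], so we use the standard robust one. Some margin is needed: a predicted mean on the boundary of a convex $Z$ leads outside with probability at least $1/2$ under nondegenerate Gaussian noise.

### C. Problem Formulation

**Problem 1.** Given (3) with $r^2=n/(1-p)$, determine how large $\Pr(z_k\notin Z)/(1-p)$ can be along a filtered trajectory.

Theorem 1 of [1] also permits time-varying dynamics and covariances. In that generality, filtering can destroy the guarantee.

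**Example 1.** Let $Z=[-1,1]$, $D=\{0\}$, $b_k=4^{-k-1}$, $\mathcal A_k=1-b_k$, and $\Sigma_k=(1-p)b_k^2$. Then $V_k=[-b_k,b_k]$ and (3) holds at every step. Let $v_k=\pm2b_k$ with probability $(1-p)/8$ each, and $v_k=0$ otherwise.

Keep $c_k=1-b_k$ until the first positive $v_k$. Then apply the backup and turn the noise off. All later states are at least $(1+b_k)(1-b_k/3)>1$. Hence $\Pr(z_k\in Z)\to0$ for every $p<1$.

## III. Probabilistic Invariance under Filtering

### A. Reachable Sets and Gramians

Define
$$G_j\triangleq\mathcal A^j\Sigma^{1/2},\qquad R_j\triangleq\bigoplus_{i=0}^j\mathcal E(0,G_iG_i^T),\qquad W_j\triangleq\sum_{i=0}^jG_iG_i^T,$$
and $\tau_j\triangleq\mathrm{tr}(G_j^TW_j^\dagger G_j)\le n$. The sets $R_j$ increase with $j$ and have support functions $h_j(\theta)=\sum_{i=0}^j|G_i^T\theta|$.

We need two estimates that are uniform in $\mathcal A$. The first relies on the following result of Lachance, Saff, and Varga.

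**Lemma 1 ([10]).** For every integer $d\ge0$ there is a polynomial $H$ of degree at most $d$ with $|H|\le1$ on the closed unit disk, $H(1)=0$, and $H(0)=\cos^{d+1}\frac{\pi}{2(d+1)}$.

Both parts of the next lemma adapt known arguments. Part (i) is a discrete Turán-type inequality, proved with Halász's device of multiplying such polynomials; compare [11]. Part (ii) is the log-determinant argument of least squares theory [12].

**Lemma 2.** Let $\mathcal A$ have spectral radius at most one, and put $K\triangleq10n^2$. Then

(i) $j\,|G_j^T\theta|\le K\,h_j(\theta)$ for all $j\ge1$ and $\theta\in\mathbb R^n$;

(ii) $\sum_{j=0}^m\tau_j\le n^2+2n^2\log(2m+1)$ for all $m\ge n$.

*Proof.* Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\mathcal A$, and write $f(j)=G_j^T\theta$.

(i) Choose $i\in\{1,\dots,j\}$ maximizing $i|f(i)|$. Take $H$ from Lemma 1 with $d=\lfloor i/(2n)\rfloor$, and set
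$$\varphi(\zeta)=\prod_{l=1}^nH(\lambda_l\zeta)=\sum_{t=0}^{nd}\varphi_t\zeta^t.$$
The polynomial $x^dH(\lambda_l/x)$ vanishes at $\lambda_l$, so the characteristic polynomial divides $x^{nd}\varphi(1/x)$. The Cayley–Hamilton theorem gives $\sum_t\varphi_tf(i-t)=0$.

Parseval's identity gives $\sum_t|\varphi_t|^2\le1$, and $\varphi_0=H(0)^n\ge1-\frac{\pi^2n}{8(d+1)}$. The squared moduli of the coefficients of $1-\varphi$ therefore sum to at most $2(1-\varphi_0)\le\pi^2n^2/(2i)$.

For $t\le nd\le i/2$, the choice of $i$ gives $|f(i-t)|\le2|f(i)|$. By the Cauchy–Schwarz inequality,
$$|f(i)|^2\le\frac{\pi^2n^2}{2i}\sum_{t=0}^{nd}|f(i-t)|^2\le\frac{\pi^2n^2}{i}\,|f(i)|\,h_j(\theta).$$
Thus $j|f(j)|\le i|f(i)|\le Kh_j(\theta)$.

(ii) By Newton interpolation, the remainder of $x^j$ modulo the characteristic polynomial is $\sum_{l=0}^{n-1}e_{jl}\prod_{i=1}^l(x-\lambda_i)$. The divided difference $e_{jl}$ is a sum of $\binom jl$ monomials in the eigenvalues. Hence $\mathcal A^j$ is a combination of $I,\dots,\mathcal A^{n-1}$ whose coefficients have absolute sum at most $\sum_{l<n}\binom jl2^l\le(2j+1)^{n-1}$. It follows that
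$$W_{n-1}\preceq W_m\preceq(2m+1)^{2n}W_{n-1}.$$
In particular, $W_{n-1},\dots,W_m$ share a range. Restricting to it, for $n\le j\le m$ we have
$$\tau_j=\mathrm{tr}(I-W_j^{-1}W_{j-1})\le\log\det W_j-\log\det W_{j-1}.$$
These terms sum to at most $2n^2\log(2m+1)$, and the first $n$ terms sum to at most $n^2$. ∎

### B. A Guarantee for Every Primary Controller

**Theorem 1.** Assume (2) and (3), and let $\mathcal A$ have spectral radius at most one. Then every filtered trajectory satisfies
$$\Pr(z_k\notin Z)\le(44+14\log n)\frac{n^2}{r^2}\qquad\forall k\ge0.$$
For $r^2=n/(1-p)$, the bound equals $(44+14\log n)\,n(1-p)$.

The set $Z$ need not be convex. The spectral assumption is automatic when $Z$ is bounded and has interior points, since (3) gives $\mathcal A(Z-Z)\subseteq Z-Z$.

*Proof.* Fix $k\ge1$ and index the noise by its lag: let $\xi_j=(\Sigma^{1/2})^\dagger v_{k-1-j}$ for $j<k$, and $\xi_j=0$ otherwise. For $j<k$ we have $v_{k-1-j}=\Sigma^{1/2}\xi_j$ almost surely. In order of decreasing $j$, the $\xi_j$ are martingale differences with conditional covariance at most $I$.

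Let $k-1-J$ be the last reset before time $k$. The subsequent steps obey (b), so
$$z_k\in\mathcal A^Jc_{k-1-J}\oplus\bigoplus_{j<J}\mathcal A^jD\oplus e,\qquad e\triangleq\sum_{j=0}^JG_j\xi_j.$$
If $e\in rR_J=\bigoplus_{j\le J}\mathcal A^jV$, then (a) and $J$ applications of (3) give $z_k\in Z$.

Put $m=900K^3$. Split $e=e'+e''$, where $e'$ contains the lags $j\le m$. We claim that
$$\mathbb E\|e'\|_{R_J}^2\le n^2(31+12\log n),\qquad\mathbb E\|e''\|_{R_J}^2\le n.\tag{5}$$
Since $(x+y)^2\le\frac76x^2+7y^2$, the theorem follows from (5) and Markov's inequality.

*Recent lags.* We redistribute the noise causally over the remaining steps. Let $\epsilon_j=0$ if $k-1-j$ is a reset, and $\epsilon_j=1$ otherwise. With $y_{m+1}=0$ and $W_{-1}=0$, define for $j=m,\dots,0$
$$\tilde y_j=\epsilon_jy_{j+1}+G_j\xi_j,\qquad a_j=G_j^TW_j^\dagger\tilde y_j,\qquad y_j=W_{j-1}W_j^\dagger\tilde y_j.$$
The vector $\tilde y_j$ lies in the range of $W_j=W_{j-1}+G_jG_j^T$. Hence
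$$\tilde y_j=G_ja_j+y_j,\qquad\tilde y_j^TW_j^\dagger\tilde y_j=|a_j|^2+y_j^TW_{j-1}^\dagger y_j.\tag{6}$$
Sum the first identity over $j\le\min(J,m)$ and use $y_0=0$. This gives $e'=\sum_{j\le\min(J,m)}G_ja_j$, and so $\|e'\|_{R_J}\le\max_{j\le m}|a_j|$.

The vector $\epsilon_jy_{j+1}$ is known before $\xi_j$ is drawn. Therefore
$$\mathbb E[\tilde y_j^TW_j^\dagger\tilde y_j]\le\mathbb E[y_{j+1}^TW_j^\dagger y_{j+1}]+\tau_j.$$
Together with the second identity in (6), this telescopes to $\mathbb E\sum_{j\le m}|a_j|^2\le\sum_{j\le m}\tau_j$. Lemma 2(ii) and $2m+1\le2\cdot10^6n^6$ give the first bound in (5).

*Old lags.* Divide each integer interval $(2^lm,2^{l+1}m]$, $l\ge0$, into $2K$ equal blocks. A block $\mathcal I=(N,N+w]$ has $w\le N/(2K)$. Lemma 2(i) gives $h_{N+w}\le h_N+\frac12h_{N+w}$, and hence $|G_j^T\theta|\le2Kh_N(\theta)/N$ for $j\in\mathcal I$.

Thus $W_{\mathcal I}=\sum_{j\in\mathcal I}G_jG_j^T$ satisfies $\theta^TW_{\mathcal I}\theta\le(2K/N)h_N(\theta)^2$. Equivalently,
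$$\mathcal E(0,W_{\mathcal I})\subseteq\sqrt{2K/N}\,R_N.\tag{7}$$

As $t$ decreases, the sums $\sum_{j\in\mathcal I,\,j>t}G_j\xi_j$ form a martingale. In the Euclidean norm whose unit ball is $\mathcal E(0,W_{\mathcal I})$, its final value has second moment at most $\mathrm{tr}(W_{\mathcal I}^\dagger W_{\mathcal I})\le n$. The contribution of $\mathcal I$ to $e''$ is this final value minus the value at $t=J$. By Doob's $L^2$ maximal inequality, its root mean square in that norm is at most $3\sqrt n$.

The contribution vanishes unless $J>N$, in which case $R_N\subseteq R_J$. By (7) and Minkowski's inequality,
$$\big(\mathbb E\|e''\|_{R_J}^2\big)^{1/2}\le\sum_{l\ge0}2K\cdot3\sqrt{\frac{2nK}{2^lm}}\le29\sqrt{\frac{nK^3}{m}}\le\sqrt n.$$
This establishes (5). ∎

### C. A Matching Lower Bound

We build a system in which a moderately oversized disturbance in the $s$-th channel keeps the state outside $Z$ for about $n^2/s$ steps. Summing over $s$ produces the logarithm.

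The construction uses the following polynomial. Its degree is familiar from small-error approximation of the OR function [13]. We give a direct proof because we also need a bound outside the interval.

**Lemma 3.** For integers $1\le w\le m$ there is a real polynomial $P$ of degree at most $14\sqrt{mw}$ with
$$P(0)=1,\qquad\sum_{x=1}^m|P(x)|\le e^{-5w},\qquad|P(-x)|\le e^{34x}\quad(x=1,2,\dots).$$

*Proof.* Let $\nu=\lceil3\sqrt{m/w}\,\rceil\le4\sqrt{m/w}$, and let $T_\nu$ be the Chebyshev polynomial of degree $\nu$. Define
$$F(x)=\frac{1-T_\nu(1-2x/m)}{2\nu^2x/m},\qquad P(x)=F(x)^{4w}\prod_{t=1}^w\Big(1-\frac{x^2}{t^2}\Big).$$
Then $P(0)=1$ and $\deg P=4w(\nu-1)+2w\le14\sqrt{mw}$. Also $P$ vanishes at $\pm1,\dots,\pm w$. At $\pm x$ with $x>w$, the product over $t$ has modulus at most $(x^w/w!)^2\le\min\{(ex/w)^{2w},e^{2x}\}$.

For $x=m\sin^2\vartheta\in(0,m]$, we have $F(x)=\sin^2(\nu\vartheta)/(\nu\sin\vartheta)^2\le w/(9x)$. For $w<x\le m$ this gives
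$$|P(x)|\le(e/81)^{2w}(w/x)^{2w}\le e^{-6w}w^2/x^2.$$
These terms sum to at most $we^{-6w}\le e^{-5w}$.

For $x=m\sinh^2\vartheta$, we have $F(-x)=\sinh^2(\nu\vartheta)/(\nu\sinh\vartheta)^2\le e^{2\nu\sqrt{x/m}}$. Hence $|P(-x)|\le e^{32\sqrt{wx}+2x}\le e^{34x}$ for $x>w$. ∎

**Theorem 2.** There are absolute constants $c>0$ and $n_0$ with the following property. For all $n\ge n_0$ and $p\in(0,1)$, there exist a Schur stable $\mathcal A$, i.i.d. symmetric noise with covariance $\Sigma\succeq0$, and a compact convex $Z$ satisfying (3) with $D=\{0\}$ and $r^2=n/(1-p)$, such that some filtered trajectory has
$$\Pr(z_k\notin Z)\ge\tfrac12\big(1-e^{-c(1-p)n\log n}\big)\qquad\text{at }k=n^2.$$

Letting $p\to1$ shows that the worst-case ratio in Problem 1, over the systems of Theorem 1, is $\Theta(n\log n)$. The example has discrete noise, and its primary controller is time-varying and fully actuated.

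*Proof.* Let $N=n-2$, $\rho=e^{-35}$, and $\gamma(y)=(1,y,\dots,y^{N-1})^T$. Define $T$ by $T\gamma(y)=\gamma(y+1)$; all its eigenvalues equal one. Put $b_s=\rho^s\gamma(s)$ and $\Sigma_0=\sum_{s=1}^Nb_sb_s^T$. In this proof, $R_j$ and $h_j$ refer to the pair $(aT,\Sigma_0)$, with $a$ chosen below. The set
$$\mathcal G=\{(s,j)\in\mathbb Z^2:1\le s\le N/200,\ \ 0\le j\le N^2/(2000s)\}$$
has at least $\frac{N^2}{2000}\log\frac N{200}$ elements.

*Slow recovery.* We show that for some $a\in(0,1)$,
$$7(aT)^jb_s\notin R_j\qquad\forall(s,j)\in\mathcal G.\tag{8}$$
First take $a=1$ and fix $(s,j)\in\mathcal G$. Apply Lemma 3 with $w=7s$ and $m=j+7s$. Since $196\,mw<0.93N^2$, the polynomial $q(y)=P(j+s-y)$ has degree less than $N$. Thus $q=\theta^T\gamma$ for some $\theta$, and $\theta^TT^jb_s=\rho^s$. On the other hand,
$$\begin{aligned}h_j(\theta)&\le\sum_{i=0}^j\sum_{t\ge1}\rho^t|q(i+t)|\le2\sum_{y\ge1}\rho^{(y-j)_+}|q(y)|\\&\le2\Big(\sum_{x=1}^m|P(x)|+\rho^s+\rho^s\sum_{x\ge1}\rho^x|P(-x)|\Big)\le6\rho^s.\end{aligned}$$
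So $7\theta^TT^jb_s>h_j(\theta)$. These finitely many strict inequalities persist for $a$ slightly below one, which proves (8).

*The invariant set.* Append two noise-free coordinates that act as a clock:
$$\mathcal A=\mathrm{BlkDiag}(aT,\tfrac12,\tfrac14),\qquad\Sigma=\mathrm{BlkDiag}(\Sigma_0,0,0).$$
Let $\omega_j=(2^{-j},4^{-j})$ and $Z_j=rR_j\times\{\omega_j\}$. Let $Z$ be the convex hull of the closure of $\bigcup_{j\ge0}Z_j$. It is compact because $a<1$, and it satisfies (3) because $\mathcal AZ_j\oplus V=Z_{j+1}$.

Taking the closure only adds points with clock value $0$. The points $0,\omega_0,\omega_1,\dots$ lie on a parabola, so none is a convex combination of the others. Hence the slice of $Z$ at $\omega_j$ is exactly $rR_j$.

*The trajectory.* Let the noise take each value $(\pm7rb_s,0,0)$, $1\le s\le N$, with probability $1/(98r^2)$, and be zero otherwise. This is possible since $r^2>n$, and the covariance is $\Sigma$.

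Start at $(0,\omega_0)$ and keep $c_t=(0,\omega_0)$, which satisfies (a). Switch permanently to the backup after the first noise value of the form $v_{k-1-j}=(\pm7rb_s,0,0)$ with $(s,j)\in\mathcal G$. By independence, such a value occurs with probability at least $1-\exp(-|\mathcal G|/(49r^2))$.

In that case $z_k=(x+e,\omega_j)$, where $x=\pm7r(aT)^jb_s\notin rR_j$ by (8). The term $e$ collects the later noise and is conditionally symmetric. By convexity, $x+e$ and $x-e$ cannot both lie in $rR_j$. So $z_k\notin Z$ with conditional probability at least $1/2$. The bound on $|\mathcal G|$ completes the proof. ∎

### D. Contractive Ellipsoids

The loss is much smaller when the set contracts uniformly. Let $Z=\mathcal E(0,S)$ with $S\succ0$. We call $Z$ *contractive* if
$$\mathcal AS\mathcal A^T\preceq\lambda^2S,\qquad D\subseteq\alpha Z,\qquad r^2\Sigma\preceq\beta^2S,\qquad\lambda+\alpha+\beta\le1\tag{9}$$
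for some $\lambda,\beta>0$ and $\alpha\ge0$. This implies (3). Put
$$\delta_k\triangleq(\|z_k\|_Z-1)_+/\beta,\qquad s_k\triangleq|(\Sigma^{1/2})^\dagger v_k|.$$
The excess $\delta_k$ behaves like the waiting time in Lindley's queueing recursion [14].

**Lemma 4.** Under (2) and (9), every filtered trajectory admits random variables $Y_k\ge0$ with
$$\delta_{k+1}\le(Y_k-1)_+,\qquad Y_k\le\lambda\delta_k+\frac{s_k}r,\qquad\mathbb E[Y_k^2|\mathcal F_k]\le\lambda^2\delta_k^2+\frac n{r^2}.$$

*Proof.* We have $\|v_k\|_Z\le\beta s_k/r$ and $\mathbb E[s_k^2|\mathcal F_k]\le n$. At a reset, take $Y_k=s_k/r$. Then $c_k+\min(1,r/s_k)v_k\in Z$, and the remainder of $v_k$ has gauge at most $\beta(Y_k-1)_+$.

At other times, decompose $z_k=\hat z+y$ radially, with $\hat z\in Z$ and $\|y\|_Z=\beta\delta_k$. Take $Y_k=\|\mathcal Ay+v_k\|_Z/\beta$. Then
$$\|z_{k+1}\|_Z\le\lambda+\alpha+\beta Y_k\le1+\beta(Y_k-1).$$
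The second bound is the triangle inequality. The third follows by expanding the square, since the cross term has zero conditional mean. ∎

**Theorem 3.** Under (2) and (9), every filtered trajectory satisfies
$$\Pr(z_k\notin Z)\le\frac n{r^2}\sum_{j=1}^k\frac1{\ell_j^2}\le\frac{\pi^2}6\,\frac n{r^2},\qquad\ell_j\triangleq\sum_{i=0}^{j-1}\lambda^{-i}.$$
The constant $\pi^2/6$ cannot be lowered for $n=1$.

*Proof.* Let $\varepsilon=n/r^2$ and $\Phi_j=\mathbb E\min\{1,Y_{k-j}^2/\ell_j^2\}$ for $1\le j\le k$. Then $\Pr(z_k\notin Z)\le\Pr(Y_{k-1}>1)\le\Phi_1$. Lemma 4 and Jensen's inequality give
$$\Phi_j\le\mathbb E\min\{1,\lambda^2\delta_{k-j}^2/\ell_j^2\}+\varepsilon/\ell_j^2.$$
The convex function $y\mapsto\lambda(y-1)_+/\ell_j$ equals $0$ at $0$ and $1$ at $\ell_{j+1}$. It is therefore at most $y/\ell_{j+1}$ between these points. Hence $\Phi_j\le\Phi_{j+1}+\varepsilon/\ell_j^2$ for $j<k$, while $\Phi_k\le\varepsilon/\ell_k^2$ because $\delta_0=0$. Summing and using $\ell_j\ge j$ proves the bound.

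For sharpness, take $Z=[-1,1]$, $\mathcal A=\lambda$, $D=\{0\}$, $\beta=1-\lambda$, and $\Sigma=\varepsilon\beta^2$. Choose numbers $t_j>\ell_j$. Let $v_{k-j}=\beta t_j$ with probability $\varepsilon/(\varepsilon+t_j^2)$, and $v_{k-j}=-\beta\varepsilon/t_j$ otherwise. This law has mean zero and variance $\Sigma$.

Hold the predicted mean at $\lambda$ until the first positive noise value. Then apply the backup and turn the noise off. A positive value at time $k-j$ gives $z_k=\lambda^{j-1}(\lambda+\beta t_j)>1$, so
$$\Pr(z_k\notin Z)\ge1-\prod_{j=1}^k(1+\varepsilon/t_j^2)^{-1}.$$
Divide by $\varepsilon$ and let $\varepsilon\to0$, $t_j\to\ell_j$, $\lambda\to1$, and $k\to\infty$, in that order. ∎

For Gaussian noise, the queue can be compared with one that has an explicit stationary law.

**Theorem 4.** Assume (2) and (9), and let $v_k$ be Gaussian given $\mathcal F_k$. If $p\in(0,1)$ and
$$r^2\ge\chi_n^2\big(1-(1-p)^{1/p}\big),\tag{10}$$
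then every filtered trajectory satisfies $\Pr(z_k\in Z)\ge p$ for all $k\ge0$.

*Proof.* Let $\bar F$ be the tail function of the norm of a standard Gaussian vector in $\mathbb R^n$. By (10), $q\triangleq\bar F(r)$ satisfies $q^p\le1-p$. This norm has a log-concave density, so $\bar F$ is log-concave. Hence for some $h>0$,
$$\Pr(s_k>t\,|\,\mathcal F_k)\le\bar F(t)\le qe^{-h(t-r)}\qquad\forall t\in\mathbb R.$$
Given $\mathcal F_k$, the variable $h(s_k-r)$ is thus stochastically dominated by $E+\log q$, where $E$ is exponential with rate one. By Lemma 4, $\Delta_k=hr\delta_k$ obeys
$$\Delta_{k+1}\le\big(\Delta_k+h(s_k-r)\big)_+.$$

Let $\Delta\ge0$ be independent of $E$, with $\Pr(\Delta>t)=(1-p)e^{-pt}$ for $t\ge0$. The Laplace transform of $\Delta+E$ is
$$\Big(p+\frac{(1-p)p}{p+u}\Big)\frac1{1+u}=\frac p{p+u},$$
so $\Delta+E$ is exponential with rate $p$. If $\Delta$ stochastically dominates $\Delta_k$, then for $t\ge0$,
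$$\Pr(\Delta_{k+1}>t)\le\Pr(\Delta+E>t-\log q)=q^pe^{-pt}\le(1-p)e^{-pt}.$$
Since $\Delta_0=0$, the domination holds for every $k$. Taking $t=0$ proves the theorem. ∎

## IV. Safety Filter Design

Let the constraint sets be $X=\{x:f_i^Tx\le1\ \forall i\}$ and $U=\{u:g_i^Tu\le1\ \forall i\}$. We use the substitution $M=LS$ and the constraint inequalities of [1].

**Theorem 5.** Consider the Markov GPSSM (1). Fix $\lambda,\beta>0$ and $\alpha\ge0$ with $\lambda+\alpha+\beta\le1$. Suppose that $S\succ0$, $M$, and $r>0$ satisfy
$$\begin{gathered}\begin{bmatrix}S&(AS+BM)^T\\AS+BM&\lambda^2S\end{bmatrix}\succeq0,\qquad\alpha^2S\succeq\phi I,\qquad\beta^2S\succeq r^2(\bar K+Q),\\ f_i^TSf_i\le1,\qquad\begin{bmatrix}S&M^Tg_i\\g_i^TM&1\end{bmatrix}\succeq0\qquad\forall i,\end{gathered}\tag{11}$$
and that $p\in(0,1)$ satisfies (10). Use the filter (4) with $L=MS^{-1}$ and $Z=\mathcal E(0,S)$. Then, for every causal primary controller and every $x_0\in Z$,
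$$\Pr(x_k\in X,\ u_k\in U)\ge p\qquad\forall k\ge0.$$

*Proof.* By Schur complements, the first line of (11) gives (9), and the second gives $Z\subseteq X$ and $LZ\subseteq U$. Accepted inputs lie in $U$ by (4). Thus $x_k\in Z$ implies both constraints, and Theorem 4 applies. ∎

For fixed $(\lambda,\alpha,\beta)$, maximizing $r^2$ subject to (11) is a semidefinite program. The level $p$ is then read from (10). If only the moment conditions (2) are trusted, Theorem 3 gives $p=1-\pi^2n/(6r^2)$ instead.

## V. Application to a Quadrotor

Existing designs can be certified as filters without being recomputed. A design from [1] at level $p_0$ satisfies
$$\mathcal AS\mathcal A^T\preceq\eta S,\qquad\phi I+\frac n{1-p_0}(\bar K+Q)\preceq\frac{(1-\sqrt\eta)^2}2S.$$
It therefore satisfies (9) with
$$\lambda=\sqrt\eta,\qquad\alpha=\frac{1-\lambda}{\sqrt2},\qquad\beta=1-\lambda-\alpha,\qquad r^2=(\sqrt2-1)^2\frac n{1-p_0}.$$

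For the physical quadrotor, [1] reports $n=4$ and $p_0=0.9736$. We take the feasibility of that design as reported. We may then use $r^2=25.9$, for which
$$\bar F(r)=(1+r^2/2)e^{-r^2/2}<3.4\cdot10^{-5}.$$
Condition (10) holds with $p=0.99996$. Under model (1) and test (4), the published ellipsoid and gain thus keep the state in the ellipsoid with probability at least $0.99996$ at each time, for every causal primary controller.

For a new design at the original level $p=0.9736$, condition (10) requires only $r^2\approx11.3$. The quantile for a single Gaussian step is $\chi_4^2(p)\approx11.0$, whereas $n/(1-p)\approx151.5$.

## VI. Conclusion

Filtering can weaken the guarantee of a probabilistic invariant set. Under conditional moment assumptions and stable time-invariant backup dynamics, the worst-case loss is of order $n\log n$, and it is at most $\pi^2/6$ for contractive ellipsoids. Our lower bounds use non-Gaussian noise and a fully actuated primary controller. The sharp loss for general sets remains open under Gaussian noise, and also under limited actuation.
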